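\documentclass[10pt, twocolumn, conference]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dmin}{d_{\min}}

\begin{document}

\title{A Short Proof of the Capacity-Distortion Formula for Joint Communication and Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the capacity-distortion formula of Zhang, Vedantam, and Mitra, for memoryless channels with i.i.d.\ states, bounded distortion, and general alphabets. Achievability is obtained from one average over random codebooks, and the converse from one application of Jensen's inequality to a padded code. Types, typicality lemmas, the chain rule, and concavity of the tradeoff curve are not needed. The formula is proved at every distortion level other than the infimum of the estimation costs, and at that level too when the input alphabet is finite. An example shows that it can fail at that level for an infinite input alphabet; the correct value there is shown to be its limit from the right.
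\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper revisits a problem posed by Zhang, Vedantam, and Mitra \cite{zvm08}. A receiver has to decode a message, and also to estimate the i.i.d.\ states of the memoryless channel that carried it. The states are observed by neither terminal, and estimates are scored by a bounded distortion measure. The main theorem of \cite{zvm08} gives each input letter $x$ an estimation cost $d^\ast(x)$, and identifies the largest rate at distortion $D$ with the supremum of $I(X;Y)$ subject to $\E d^\ast(X)\le D$. We give a short proof that starts from the definition of mutual information.

The argument in \cite{zvm08} reduces the problem to channel coding under an input cost, and then cites that coding theorem \cite{gallager68}. For general alphabets, the cited theorem is usually proved from a constrained form of Feinstein's lemma, Fano's inequality, and concavity of the capacity-cost function; see, {\it e.g.}, \cite{pw16}. Later work treats transmitters that learn the state causally \cite{ckm13}, or that estimate it themselves from feedback \cite{kck18, akwc24}, using typicality on finite alphabets. Abstract alphabets are treated in \cite{cosl23} by multi-letter information-spectrum formulas.

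The closest earlier proof is that of the journal version \cite{zvm11}, which is written for finite alphabets. Its direct part cites the coding theorem for constant-composition codes. Its converse passes through Fano's inequality, a single-letter bound on $I(X^n;Y^n)$, and concavity of the tradeoff curve. We keep its comparison between distortion and cost (Lemma \ref{lem:est} below), and replace the rest.

The idea is to look only at the distribution of a letter picked at random from the whole codebook. This one distribution both determines the best distortion of a reliable code and bounds its rate. Since only an average over the codebook is constrained, the direct part need not control any individual codeword: it adds the cost to a multiple of the error probability, and averages once. In the converse, a code that slightly overshoots the constraint is repaired by appending copies of a cheap letter, so that no regularity of the tradeoff curve has to be established.

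The individual devices are classical, and our contribution is the proof assembled from them. Threshold decoding of a random code is due to Shannon \cite{shannon57}. The Jensen step is the Donsker--Varadhan route to Fano's inequality, with the test function used in \cite[Sec.~8.1]{gms20}; comparison with a product output law is as in the meta-converse of \cite{ppv10}. Penalized averaging and padding are folklore. That cost-constrained capacity can jump at the minimum cost is noted, for instance, in \cite[Example~V.3]{jeon14}.

Section \ref{sec:model} fixes the model, and Section \ref{sec:proof} contains the theorem and its entire proof. Two examples follow in Section \ref{sec:example}, one of which shows that the statement in \cite{zvm08} needs a correction at a single distortion level. Sections \ref{sec:issue} and \ref{sec:conclusion} give further remarks and conclusions.

\section{Channel Model}
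\label{sec:model}

The input, output, and state alphabets $\mathcal{X},\mathcal{Y},\mathcal{S}$ are measurable spaces with measurable single points. The states have law $P_S$, and the channel is a Markov kernel $W(dy|x,s)$. Given the message and its codeword $x^n$, the pairs $(S_i,Y_i)$ are independent, with laws $P_S(ds)W(dy|x_i,s)$. We write $W_x$ for the law of the output under input $x$. The distortion measure $d:\mathcal{S}\times\mathcal{S}\to[0,T]$, with $T<\infty$, is measurable, as are all decoders and estimators. Logarithms are natural, and $\sup\emptyset=-\infty$.

\begin{defn}(Code)
A code of length $n$ with $N$ messages consists of an encoder $f(m)=(x_1(m),\ldots,x_n(m))\in\mathcal{X}^n$, $1\le m\le N$, a decoder $g:\mathcal{Y}^n\to\{1,\ldots,N\}$, and an estimator $h=(h_1,\ldots,h_n):\mathcal{Y}^n\to\mathcal{S}^n$. With $M$ uniform and $X^n=f(M)$, its error probability and distortion are
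\[
P_e=\Pr[g(Y^n)\ne M],\quad
\Delta=\frac1n\sum_{i=1}^n\E\, d(S_i,h_i(Y^n)).
\]
\end{defn}

\begin{defn}(Capacity-distortion function)
\label{defn:cd}
A rate $R\ge0$ is achievable at distortion $D$ if some sequence of codes, of lengths $n=1,2,\ldots$ and with $\lceil e^{nR}\rceil$ messages, has $P_e\to0$ and $\limsup\Delta\le D$. The supremum of these rates is $C(D)$.
\end{defn}

We also recall the definition of mutual information. Let $X$ have law $P$, let $Y$ be the resulting output, and let $Q$ be the law of $Y$. Let $\ell(x,y)$ be the density of the law of $(X,Y)$ with respect to $P\times Q$. If there is a singular part, set $\ell=\infty$ on a $(P\times Q)$-null set that carries it. In all cases,
\begin{equation}
\label{eqn:mi}
I(P):=I(X;Y)=\E\log\ell(X,Y),
\end{equation}
and $\int\ell\,d(P\times Q)\le1$. The negative part of $\log\ell(X,Y)$ is integrable, since $-t\log t\le1/e$. For blocks we put
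\[
L(x^n,y^n)=\prod_{i=1}^n\ell(x_i,y_i),\qquad 0\cdot\infty:=0.
\]

\section{The Constrained Channel Coding Formula}
\label{sec:proof}

Following \cite{zvm08}, the estimation cost of a letter is
\[
d^\ast(x)=\inf_{\varphi:\mathcal{Y}\to\mathcal{S}}\E[d(S,\varphi(Y))\mid X=x].
\]
Let $\dmin=\inf_x d^\ast(x)$, and define
\[
\mathcal{P}_D=\Big\{P:\int d^\ast dP\le D\Big\},\quad
F(D)=\sup_{P\in\mathcal{P}_D}I(P).
\]
Membership in $\mathcal{P}_D$ includes existence of the integral, in the completion of $P$. This is automatic if $d^\ast$ is measurable or $P$ has finite support.

\begin{thm}
\label{thm:main}
For the model of Section \ref{sec:model},
\begin{equation}
\label{eqn:main}
C(D)=F(D)
\end{equation}
whenever $D\ne\dmin$, and for all $D$ if $\mathcal{X}$ is finite. For every input alphabet,
\begin{equation}
\label{eqn:end}
C(\dmin)=\lim_{D\downarrow\dmin}F(D).
\end{equation}
\end{thm}

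{\it Remark}: In \cite{zvm08}, (\ref{eqn:main}) is stated for general alphabets with no exception. Section \ref{subsec:jump} shows that it can be false at $\dmin$. Theorem \ref{thm:main} determines $C(D)$ for every $D$, and so contains every true instance of the original statement.

The proof uses three lemmas. To an encoder $f$ we attach its {\it letter distribution} and its {\it cost},
\[
P_f=\frac{1}{nN}\sum_{m=1}^N\sum_{i=1}^n\delta_{x_i(m)},\qquad
c(f)=\int d^\ast dP_f.
\]
The first lemma removes the state from the problem.

\begin{lem}
\label{lem:est}
For every encoder $f$ and decoder $g$,
\[
c(f)\le\inf_h\Delta\le c(f)+TP_e.
\]
\end{lem}
{\it Proof}: Given $M=m$, the outputs $(Y_j)_{j\ne i}$ are independent of $(S_i,Y_i)$. Freezing them makes $h_i$ a function of $Y_i$ alone, so by Fubini's theorem its expected distortion is at least $d^\ast(x_i(m))$. Averaging over $m$ and $i$ gives the left inequality.

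For each of the finitely many letters $x$ in the codebook, choose $\varphi_x$ within $\epsilon$ of the infimum $d^\ast(x)$. Estimate $S_i$ by $\varphi_{x_i(g(Y^n))}(Y_i)$. This equals $\varphi_{X_i}(Y_i)$ unless the decoder errs, so $\Delta\le c(f)+\epsilon+TP_e$. {\bf Q.E.D.}

The second lemma bounds the size of a code by the same letter distribution.

\begin{lem}
\label{lem:conv}
Every code of length $n$ with $N$ messages satisfies
\[
(1-P_e)\log N\le nI(P_f)+\log2.
\]
\end{lem}
{\it Proof}: Form $Q$, $\ell$, and $L$ from $P=P_f$. For each letter $x$ of the codebook, $W_x\le Q/P(\{x\})$, so $\ell(x,\cdot)$ is a bounded density of $W_x$ with respect to $Q$. Thus, given $M=m$, the output $Y^n$ has density $L(f(m),\cdot)$ with respect to $Q^n$. The input at a uniformly random time has law $P_f$, so (\ref{eqn:mi}) gives
\[
\E\log L(X^n,Y^n)=nI(P_f).
\]
Let $Z(m,y^n)$ equal $N$ if $g(y^n)=m$, and $1$ otherwise. Then $\sum_m Z(m,y^n)=2N-1$, and by Jensen's inequality,
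\begin{align*}
&(1-P_e)\log N-nI(P_f)=\E\log\frac{Z(M,Y^n)}{L(X^n,Y^n)}\\
&\qquad\le\log\int\frac1N\sum_m Z(m,y^n)\,Q^n(dy^n)\le\log2.
\end{align*}
{\bf Q.E.D.}

The third lemma supplies the codes.

\begin{lem}
\label{lem:ach}
Let $P\in\mathcal{P}_D$, and let $R=0$ or $0<R<I(P)$. There are encoders $f_n$ and decoders with $N=\lceil e^{nR}\rceil$ messages such that $P_e\to0$ and $\limsup c(f_n)\le D$.
\end{lem}
{\it Proof}: Draw all $nN$ letters of $f$ independently from $P$, so that $\E c(f)\le D$. If $R=0$, there is one message and no error. Otherwise fix $R<\gamma<I(P)$, and decode to the first $m$ with $L(f(m),Y^n)>e^{n\gamma}$, or to $1$ if there is none.

The transmitted codeword passes this test with probability tending to one, by (\ref{eqn:mi}) and the law of large numbers (truncate $\log\ell$ from above if $I(P)=\infty$). Any other codeword is independent of $Y^n$, so its $L$ has mean at most $1$. By Markov's inequality, it passes with probability at most $e^{-n\gamma}$. Hence
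\[
\E P_e\le o(1)+(N-1)e^{-n\gamma}\to0.
\]
Choose positive $\epsilon_n\to0$ with $\E P_e\le\epsilon_n^2$. Some codebook $f_n$ does no worse than the average in $c(f)+P_e/\epsilon_n$, so
\begin{equation}
\label{eqn:pen}
c(f_n)+P_e/\epsilon_n\le D+\epsilon_n.
\end{equation}
Both terms are nonnegative. Therefore $c(f_n)\le D+\epsilon_n$ and $P_e\le\epsilon_n(D+\epsilon_n)$. {\bf Q.E.D.}

{\it Proof of Theorem \ref{thm:main}}: Equip the codes of Lemma \ref{lem:ach} with estimators within $1/n$ of the infimum in Lemma \ref{lem:est}. This shows that $C(D)\ge F(D)$ for every $D$.

Conversely, let $R$ be achievable at $D$, with encoders $f_n$. By Lemma \ref{lem:est}, $\limsup c(f_n)\le D$. This is impossible if $D<\dmin$, and then both sides of (\ref{eqn:main}) are suprema of empty sets.

If $D>\dmin$, choose $x_0$ with $d^\ast(x_0)<D$, and fix $t>0$. Append $\lceil tn\rceil$ copies of $x_0$ to every codeword, and let the decoder ignore the new outputs. The error probability is unchanged, and the costs now have upper limit at most
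\[
\frac{D+t\,d^\ast(x_0)}{1+t}<D.
\]
For large $n$, the letter distribution of the padded code therefore lies in $\mathcal{P}_D$, and Lemma \ref{lem:conv} gives
\[
(1-P_e)\,nR\le(n+\lceil tn\rceil)F(D)+\log2.
\]
Divide by $n$, let $n\to\infty$, and then let $t\downarrow0$. We obtain $R\le F(D)$, which proves (\ref{eqn:main}) for $D\ne\dmin$.

Only the level $D=\dmin$ remains. If $\mathcal{X}$ is finite, a subsequence of $P_{f_n}$ converges to some $P\in\mathcal{P}_D$. Lemma \ref{lem:conv} then gives $R\le I(P)\le F(D)$, since $I$ is continuous. (With $\mu=\sum_xW_x$, $w_x=dW_x/d\mu\in[0,1]$, and $\psi(u)=u\log u$, the quantity $I(P)$ is the $\mu$-integral of $\sum_xP(x)\psi(w_x)-\psi(\sum_xP(x)w_x)$, so bounded convergence applies.)

Finally, ``$\le$'' in (\ref{eqn:end}) holds because $C$ is nondecreasing. For ``$\ge$'', let $R$ be zero, or positive and below the limit. By the direct part, $R$ is achievable at each $\dmin+1/k$. So there are $n_1<n_2<\cdots$ such that every length $n\ge n_k$ admits a code with $P_e\le1/k$ and $\Delta\le\dmin+2/k$. Using these codes for $n_k\le n<n_{k+1}$ achieves $R$ at $\dmin$. {\bf Q.E.D.}

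{\it Discussion}:

(1) Lemma \ref{lem:ach} is the random coding proof for an unconstrained channel, with the derandomization applied to the sum in (\ref{eqn:pen}). This one line replaces constant composition in \cite{zvm11}, and typicality of the codewords in \cite{kck18}. Nothing is expurgated, and no concentration of the cost is used.

(2) Because $Q$ is the output law of the whole codebook, the passage to a single letter in Lemma \ref{lem:conv} is an identity. The converses in \cite{zvm11, kck18} instead bound the block information by $n$ separate terms, and recombine them through concavity of the tradeoff curve. Padding then takes the place of the continuity needed to pass from $D+o(1)$ to $D$.

(3) Estimators are chosen after the codebook, for finitely many letters. We therefore need no posterior distribution of the state, no optimal estimator, and no measurable selection. Likewise, the converse meets only finitely supported input laws. This is why general alphabets require no quantization.

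\section{Illustrative Examples}
\label{sec:example}

The two examples below are not used in the proof. They explain why it includes the coding lemmas, and why the theorem singles out $\dmin$.

\subsection{Arbitrary Estimation Costs}
\label{subsec:any}

Take any memoryless channel $X\to Y'$ and any measurable $b:\mathcal{X}\to[0,1/2]$. Let $S$ be a fair bit, let $d$ be the Hamming distance, and let
\[
Y=(Y',\,S\oplus B).
\]
Here, given $X=x$, the variables $Y'$, $S$, and $B$ are independent, and $B$ is Bernoulli with parameter $b(x)$.

The bit $S\oplus B$ is the best guess of $S$, so $d^\ast=b$. It is also independent of $(X,Y')$, so it is useless for decoding, and $I(X;Y)=I(X;Y')$. In view of Lemma \ref{lem:est}, Theorem \ref{thm:main} thus contains, after rescaling, the coding theorem for every memoryless channel with a bounded average input cost. A proof that cites that theorem leaves nearly all of the work to the citation.

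\subsection{A Jump at the Minimum Distortion}
\label{subsec:jump}

In the preceding example, take
\[
\mathcal{X}=\{0,\tfrac12,\tfrac13,\ldots\},\quad b(x)=x,\quad Y'=\mathbf{1}\{X>0\}.
\]
Then $\dmin=0$ and $\mathcal{P}_0=\{\delta_0\}$, so $F(0)=0$. However, for $n\ge2$ the $2^n$ words in $\{0,1/n\}^n$ are decoded without error, and estimating $S_i$ by $S_i\oplus B_i$ gives $\Delta\le1/n$. Hence
\[
C(0)\ge\log2>0=F(0).
\]
So (\ref{eqn:main}) can fail at $\dmin$, even with a countable input alphabet and finite output and state alphabets. The cause is the upper limit in Definition \ref{defn:cd}, which is the convention of \cite{zvm08}.

\section{Further Issues}
\label{sec:issue}

\subsection{Finitely Supported Inputs}

For $D>\dmin$, the converse bounds $C(D)$ using only finitely supported members of $\mathcal{P}_D$, while the direct part allows all members. It follows that restricting the supremum in $F(D)$ to finitely supported laws does not change its value.

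\subsection{Scope of the Assumptions}

Boundedness of $d$ limits the damage done by a decoding error in Lemma \ref{lem:est}. Independence across time gives the lower bound in that lemma, and the product form of $L$. Both are assumptions of \cite{zvm08}, and we make no claim for unbounded distortion or correlated states.

\section{Conclusions}
\label{sec:conclusion}

For memoryless channels with i.i.d.\ states and bounded distortion, the capacity-distortion formula follows from three short lemmas about the letter distribution of a codebook, together with a padding step. The same argument serves finite and general alphabets. The formula can fail only at the minimum distortion of a channel with infinitely many input letters, where it must be replaced by its limit from the right.

\begin{thebibliography}{12}

\bibitem{zvm08} W.~Zhang, S.~Vedantam, and U.~Mitra, ``A constrained channel coding approach to joint communication and channel estimation,'' arXiv:0801.1136, 2008.

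\bibitem{gallager68} R.~G. Gallager, {\it Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{pw16} Y.~Polyanskiy and Y.~Wu, {\it Lecture Notes on Information Theory}, MIT 6.441, Ch.~17, 2016.

\bibitem{ckm13} C.~Choudhuri, Y.-H. Kim, and U.~Mitra, ``Causal state communication,'' {\it IEEE Trans. Inf. Theory}, vol.~59, no.~6, 2013; arXiv:1203.6027.

\bibitem{kck18} M.~Kobayashi, G.~Caire, and G.~Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in {\it Proc. IEEE ISIT}, 2018; arXiv:1805.05713.

\bibitem{akwc24} M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' {\it IEEE Trans. Inf. Theory}, vol.~70, no.~2, 2024; arXiv:2107.14264.

\bibitem{cosl23} Y.~Chen, T.~Oechtering, M.~Skoglund, and Y.~Luo, ``On general capacity-distortion formulas of integrated sensing and communication,'' arXiv:2310.11080, 2023.

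\bibitem{zvm11} W.~Zhang, S.~Vedantam, and U.~Mitra, ``Joint transmission and state estimation: A constrained channel coding approach,'' {\it IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011; arXiv:1104.0547.

\bibitem{shannon57} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' {\it Information and Control}, vol.~1, pp.~6--25, 1957.

\bibitem{gms20} S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz, ``Fano's inequality for random variables,'' arXiv:1702.05985, 2017.

\bibitem{ppv10} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' {\it IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.

\bibitem{jeon14} J.~Jeon, ``A generalized typicality for abstract alphabets,'' arXiv:1401.6728, 2014.

\end{thebibliography}

\end{document}
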